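# Sequential Decoding Colors Every Graph Within a Logarithmic Factor, and No Better

Claude

*Autonomous unpublished manuscript*

## Abstract

A message-passing network cannot always tell a bipartite graph on $n$ nodes from one with chromatic number $n/2$. Sequential decoders try to overcome this by coloring one node at a time and feeding each decision back into the network. Their known guarantees cover only special graph families. We determine their worst-case power. A single color-equivariant policy, without identifiers, random features or memory, properly colors every $q$-colorable graph on at most $n$ nodes from a palette of $O(q\log n)$ colors, however ties are broken. The logarithmic factor is optimal for deterministic decoders, even if they have unlimited memory and know the graph up to isomorphism. Randomization saves at most a factor $O(\log\log n)$, and no constant palette suffices for a deterministic decoder on $6$-colorable graphs. The guarantee depends on letting the model choose the next node. Under the common most-constrained-first order, every color predictor loses a factor $n^{\Omega(1)}$.

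## 1 Introduction

Coloring a graph with few colors is a standard test case for neural combinatorial optimization. The usual backbone is a message-passing graph neural network (GNN), which is no more discriminating than the Weisfeiler–Leman algorithm, 1-WL (Morris et al., 2019; Xu et al., 2019). For coloring, this limitation is severe. Two disjoint copies of $K_m$ and the bipartite graph $K_m\times K_2$ are both $(m-1)$-regular, so all their nodes receive the same prediction.

Sequential decoding offers a way out. The Scone model of Pellizzoni & Weber (2026) colors one node per step and reruns a color-equivariant GNN on the partial coloring. Its authors ask which graphs such a model can solve. They prove that it can solve cover-amenable families, whose members 1-WL already identifies, as well as cycles and bounded-degree chordal and bipartite graphs. This leaves open whether sequential decoding gives any guarantee, even an approximate one, on general graphs.

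The difficulty is that the decoder can break a symmetry only by committing to part of its output. The commitment is made before its effect is seen, cannot be undone, and forbids a color on all neighbors. We determine what this costs.

**Related Work** Li et al. (2022) observe that simultaneous predictions fail on adjacent symmetric nodes. Random node features make GNNs universal at each fixed size (Abboud et al., 2021), and Nerem et al. (2026) study the power of finitely many random values. Node individualization serves the same purpose in isomorphism testing (Arvind et al., 2016). In these settings the marks are auxiliary and do not constrain the solution. Closer to our setting, Peltonen & Wattenhofer (2026) construct SAT formulas that remain WL-indistinguishable after partial assignments. Watkins et al. (2023) learn the node order of a greedy coloring. We know of no earlier nontrivial approximation guarantee for sequential 1-WL decoders on all graphs. Appendix B discusses online coloring and the ideas we borrow.

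**Contributions** We prove that sequential decoding approximates the chromatic number within $O(\log n)$ on every graph (Theorem 1), and that this is tight (Theorem 2). The loss cannot be bounded in terms of the chromatic number alone (Theorem 3). Finally, we separate learned node selection exponentially from the heuristic order used by Scone (Theorem 4).

| Decoding scheme | Palette needed in the worst case |
|---|---|
| All nodes at once | none suffices (Li et al., 2022) |
| Sequential, most-constrained-first | at least $\chi\, n^{1/31}/4$ |
| Sequential, learned order | $\Theta(\chi\log n)$ |

## 2 Preliminaries

Graphs are finite and simple. We write $N(S)$ for the set of nodes with a neighbor in $S$, and $N[S]=S\cup N(S)$. A *state* $(G,c)$ is a graph with a partial coloring, where $c(v)=\varepsilon$ means that $v$ is uncolored. Decoding always starts from the empty coloring.

**Labels and cells** Define
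$$\lambda^0(v)=c(v),\qquad \lambda^{t+1}(v)=\big(\lambda^t(v),\{\!\{\lambda^t(w):w\in N(v)\}\!\}\big).$$
The *label* of $v$ is the sequence $(\lambda^t(v))_{t\ge0}$. A *cell* is the set of nodes with a given label, and a set is *visible* if it is a union of cells. We use two standard facts.

- **(F1)** The label of $v$ determines $c(v)$ and the multiset of labels on $N(v)$. Thus the nodes of a cell have equally many neighbors in each visible set, and $N(S)$ is visible whenever $S$ is.
- **(F2)** If one color is erased from all nodes, the new label of a node is a function of its old label.

**Policies** A *policy* with palette $[k]$ maps the label of an uncolored node to $k$ scores, equivariantly under permutations of the colors. A *run* repeatedly selects an uncolored node and a color of maximum score over all such pairs, with ties broken arbitrarily. Let $k^*(n,q)$ be the least $k$ for which some policy properly colors every $q$-colorable graph with at most $n$ nodes, in every run.

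For fixed $n$ and $k$, every policy is realized on graphs with at most $n$ nodes by the sum-aggregating Scone predictor, for a suitable depth, width and parameter setting (Pellizzoni & Weber, 2026, Lemma 4).

**Decoders** Our lower bounds hold in a stronger model. A *decoder* works on named nodes. At each step it sees the label of every node, computed after giving each colored node a unique initial label. It then selects an uncolored node and a color absent from that node's neighborhood. The choice may depend arbitrarily on the names and on the entire history, and is deterministic unless stated otherwise.

Decoders thus allow global readouts, recurrent memory and tie-breaking by input order. The only restriction is that names of uncolored nodes do not enter the message passing. A policy becomes a decoder if we break ties by name and use a fresh color whenever it would create a conflict.

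## 3 Sequential Decoding Is Expressive on All Graphs

**Theorem 1.** *Let $n\ge2$, $q\ge1$ and $k\ge70\,q\ln n$. There is a policy with palette $[k]$ that properly colors every $q$-colorable graph with at most $n$ nodes, in every run. It is realized by a single parameter setting of the Scone predictor.*

We first construct a strategy that has memory and names for the colors, and then remove both. For the second step, the strategy must tolerate an opponent who changes the graph in ways that 1-WL cannot detect.

### 3.1 Coloring in order to see

Fix $n,q,k$. A state $(G,c)$ is *admissible* if

- $G$ is connected, $q$-colorable and has at most $n$ nodes, and
- $c$ is a proper partial $k$-coloring that is empty or uses some color exactly once.

A *rewiring* of $(G,c)$ is an admissible state $(G',c)$ on the same nodes in which every node keeps its label. In one move of the *rewiring game*, the player names an uncolored cell and a color. The opponent then chooses a rewiring and gives that color to a node of that cell.

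We measure progress by the potential
$$\Pi(G,c)=\sum_{X\text{ an uncolored cell}}|X|^2,$$
which vanishes exactly when the coloring is complete.

**Lemma 1.** *From any nonempty admissible state with an unused color $j$, the player can reach potential at most $(1-\frac1{32q})\Pi$, using only color $j$ and keeping the state admissible.*

Intuitively, a new color helps either by covering many nodes of a cell or by dominating part of the cell, which splits it. The danger is that nodes of the same color look alike, so coloring more of them can dominate a cell uniformly and erase the split. We prevent this by treating pairs of cells in order of decreasing density.

### 3.2 Removing memory and color names

**Lemma 2.** *Suppose that, from every admissible state with exactly one colored node, the player can force a complete coloring through admissible states. Then some policy with palette $[k]$ properly colors every $q$-colorable graph with at most $n$ nodes, in every run.*

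Since $\Pi<n^2$ after the first node is colored, $O(q\log n)$ applications of Lemma 1 supply the hypothesis of Lemma 2. All proofs are in Appendix C.

## 4 The Limits of Sequential Decoding

### 4.1 Hiding structure from the decoder

A *box* in a graph $H$ is a node set $B$ split into two matched *sheets* $B^0$ and $B^1$. We require that no edge joins the sheets, and that the map $\sigma_B$ exchanging matched nodes and fixing all others is an automorphism of $H$. *Twisting* $B$ replaces $N(u)\cap B$ by $\sigma_B(N(u)\cap B)$ for every $u\in B$. A twisted box is bipartite, whatever it contained before.

A *boxed graph* is a graph with a family of boxes, any two of which are nested or disjoint. For a set $\mathcal T$ of pairwise disjoint boxes, let $H^{\mathcal T}$ be the result of twisting them.

**Lemma 3.** *If $B\in\mathcal T$ contains no colored node, then every node has the same label in $H^{\mathcal T}$ and in $H^{\mathcal T\setminus\{B\}}$.*

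Say that a set is *touched* when one of its nodes is selected. By Lemma 3, an adversary may wait until a box is first touched before deciding whether to twist it. It decides from the outermost box inward, and never twists inside a twisted box. The resulting play is exactly the run of the decoder on the final graph.

### 4.2 The logarithmic factor is necessary

**Theorem 2.** *There are a constant $\gamma>0$ and explicit graphs $G_i$ with $n_i\to\infty$ nodes such that every decoder uses at least $\gamma\,\chi(G_i)\ln n_i$ colors on some isomorphic copy of $G_i$. Moreover, for an absolute constant $C$,*
$$k^*(n,q)=\Theta(q\log n)\qquad\text{uniformly for }\ e^{C(\ln\ln n)^2}\le q\le\sqrt n .$$

The basic step places a box at every node of a triangle-free graph of large chromatic number and twists all boxes but one. By the time the decoder finds the untwisted box, it has spent many colors on the neighboring boxes, although two would have sufficed. Repeating this inside the untwisted box gives the following bound.

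**Proposition 1.** *For infinitely many $n$, there is an $n$-node graph $G$ such that every randomized decoder uses $\Omega(\chi(G)\log n/\log\log n)$ colors in expectation on some isomorphic copy of $G$.*

Theorem 2 removes the $\log\log n$ by applying the step at many scales at once. Each scale nearly doubles the decoder's loss and roughly squares the number of nodes.

### 4.3 Bounded chromatic number does not help

The graphs of Theorem 2 have growing chromatic number. A different arrangement of boxes shows that the loss is unbounded even when the chromatic number is constant.

**Theorem 3.** *For every $k$ there is an $n$ such that every decoder uses more than $k$ colors on some $6$-colorable graph with $n$ nodes.*

### 4.4 Node selection matters

The *saturation* of a node is the number of distinct colors on its neighbors. A decoder is *most-constrained-first* if it always selects an uncolored node of maximum saturation. Its tie-breaking and its colors are unrestricted. This includes Dsatur (Brélaz, 1979) and the greedy decoder of Scone. It also covers Scone's forced assignments, since a node with one available color has maximum saturation unless a conflict is already unavoidable.

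**Theorem 4.** *For infinitely many $n$, every most-constrained-first decoder uses at least $\chi(G)\,n^{1/31}/4$ colors on some $n$-node graph $G$.*

Intuitively, this order makes the decoder finish one part of the graph before it may inspect the next. That costs a constant factor, which compounds under recursion.

## 5 Conclusions

Sequential decoding turns 1-WL, which cannot estimate the chromatic number, into a logarithmic approximation on all graphs, and the logarithm cannot be removed. Color equivariance and the absence of memory cost only a constant in this worst-case ratio. Fixing the most-constrained-first order costs a polynomial factor. These results give a theoretical reason to learn node selection together with color selection.

# Appendix

## A Limitations and Future Work

Theorem 1 is a non-uniform expressivity result. It says nothing about training, and the network may be very wide. Networks of polynomial size and precision should not be expected, since approximating the chromatic number within $n^{1-\delta}$ is NP-hard for every $\delta>0$ (Zuckerman, 2007).

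The lower bounds concern irrevocable decisions guided by 1-WL. They do not cover beam search, backtracking or higher-order networks, which can detect a twist without committing to a color. We also leave open the $\log\log n$ gap for randomized decoders, the growth rate of $k^*(n,q)$ for fixed $q$, and whether it is bounded for $q\in\{3,4,5\}$.

## B Additional related work

**Online coloring.** An online algorithm also colors irrevocably, but an adversary chooses the order. The ratio is then $\Omega(n/\log^2n)$, even if the graph is known up to isomorphism (Halldórsson & Szegedy, 1994; Halldórsson, 2000). From this literature we borrow the idea of joining the rest of an instance to an easily colored set on which the algorithm has wasted many colors. Amplifying a constant gap by lexicographic products follows Bartal et al. (1996). Spinrad & Vijayan (1985) give bad instances for Dsatur with its fixed color rule, whereas Theorem 4 holds for every color rule.

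**Tools.** The indistinguishability of double covers behind Lemma 3 goes back to Angluin (1980). The cell-counting step in Lemma 2 also appears in Pellizzoni & Weber (2026, Lemma 6). Lemma 4 uses Kopparty's triangle-free graphs, as described by Liu et al. (2022). Lemma 5 is an ordered, spectral analogue of the bound of Körner et al. (2005) relating local and fractional chromatic numbers. The recoloring step in Theorem 3 is due to Albertson (1998).

## C Proofs

### C.1 Section 3

**Proof of Lemma 1.** Throughout, $X,Y,Z$ denote uncolored cells of the starting state. Let $M$ be the current set of nodes with color $j$, and let $D=N[M]$. By (F2), the starting cells remain visible. By (F1), so are the sets $M\cap Y$, $N(M\cap Y)$ and $D$. A rewiring preserves the number of neighbors of each node in each visible set. It therefore changes none of these sets, and none of the neighbor counts used below.

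*Choosing the cells.* Fix a proper $q$-coloring of the starting graph, which need not extend $c$. For a color class $I$, put
$$\delta(X)=|I\cap X|/|X|,\qquad w(X)=\delta(X)|X|^2 .$$
The totals $\sum_Xw(X)$ of the $q$ classes add up to $\Pi$, so we may choose $I$ with $\sum_Xw(X)\ge\Pi/q$. Declare the cells with $\delta(X)>0$ *active*. If $Y$ and $Z$ are active, a node of $I\cap Y$ has no neighbor in $I\cap Z$. Hence, by (F1),
$$|N(v)\cap Z|\le(1-\delta(Z))|Z|\qquad\text{for all }v\in Y. \tag{1}$$
Let $p(Z,Y)=|N[v]\cap Z|/|Z|$ for $v\in Y$. Double counting gives $p(Z,Y)=p(Y,Z)$, and $p(Z,Z)>0$.

*The rounds.* The player proceeds in rounds until no cell is active. At the start of each round, every active cell will be disjoint from $M$ and have less than a $1/16$ fraction of its nodes in $D$.

Choose active cells $X,Y$, possibly equal, that maximize $p=p(X,Y)$, and name them so that $w(Y)\le w(X)$. The player colors $m=\lceil1/(8p)\rceil$ nodes of $Y\setminus D$, each of which adds at least $p|X|/2$ new nodes of $X$ to $D$.

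To see that this is possible, note that each move adds at most a fraction $p$ of any active cell to $D$, and that $(m-1)p<1/8$. Before each of the $m$ moves, every active cell therefore has less than a quarter of its nodes in $D$. Consider the $p|X||Y|$ pairs $(v,u)\in Y\times X$ with $u\in N[v]$. Each $v$ lies in $p|X|$ of them and each $u$ in $p|Y|$, so more than half avoid $D$ in both coordinates. Thus some $v\in Y\setminus D$ has
$$|N[v]\cap(X\setminus D)|\ge p|X|/2.$$
The player names the current cell of $v$. Since $Y\setminus D$ and $X\setminus D$ are visible, every node of that cell has the same properties, in every rewiring. The coloring stays proper because the node is outside $D$. The color that was used exactly once is unaffected, so the state stays admissible.

At the end of the round, call an active cell *split* if at least $1/16$ of it lies in $D$. The cell $X$ is split, since $mp/2\ge1/16$. Deactivate all split cells, and also $Y$. This restores the condition required at the start of a round.

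*Splits are permanent.* Suppose that $Z$ is split in a round that colors nodes of $Y$. We claim that, after the last round, every uncolored cell inside $Z$ has size at most $(1-\delta(Z)/16)|Z|$. No node of a deactivated cell is colored later. Hence the value $D'$ of $D$ at the end of this round is a union of sets $N[M\cap Y']$ that never change again, and $D'$ is still visible at the end.

- If $p(Z,Y)\le1/2$, then $D'$ contains between $1/16$ and $3/4$ of $Z$. Every final cell inside $Z$ lies in $D'$ or avoids it, so it has size at most $\frac{15}{16}|Z|$.
- If $p(Z,Y)>1/2$, then $m=1$ and $M\cap Y$ is a single node $v$. Every final uncolored cell inside $Z$ lies in $N(v)\cap Z$ or in $Z\setminus N[v]$. The first set has size at most $(1-\delta(Z))|Z|$ by (1), and the second has size less than $|Z|/2$.

This proves the claim.

*The potential.* By the claim, the contribution of a split cell $Z$ to $\Pi$ drops by at least $w(Z)/16$. No other contribution increases. An initially active cell that is never split was the cell $Y$ of some round, and that round split a cell $X$ with $w(X)\ge w(Y)$. Split cells therefore carry at least half of the total weight, and $\Pi$ drops by at least $\Pi/(32q)$. ∎

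**Proof of Lemma 2.** We first show that two nonempty admissible states sharing one label admit a label-preserving bijection. By (F1) and connectivity, they have the same set of labels. They also agree on the number $d(\ell,\ell')$ of neighbors with label $\ell'$ of a node with label $\ell$. The cell sizes satisfy
$$n_\ell\, d(\ell,\ell')=n_{\ell'}\,d(\ell',\ell),$$
which by connectivity determines them up to a common factor. The smallest cell has size one in both states, so the sizes agree.

Call a state *safe* if it is nonempty and admissible, and either is complete or has an uncolored node whose label belongs to a good pair. For the label $\ell$ of an uncolored node in an admissible state, call $(\ell,i)$ *good* if, in every admissible state, giving color $i$ to any node with label $\ell$ produces a safe state. The label of a node in a nonempty admissible state determines the number of uncolored nodes, so these definitions are sound by induction on that number. Labels from empty states are handled last.

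Suppose that a nonempty admissible state is unsafe, and that the player names the cell with label $\ell$ and the color $i$. The pair $(\ell,i)$ is not good, as witnessed by some admissible state and node. Transported by the bijection above, this witness is a rewiring together with a node of the named cell. Thus the opponent can keep the state unsafe, and the player cannot force a complete coloring through admissible states. By hypothesis, all admissible states with one colored node are therefore safe. In particular, every pair whose label comes from an empty state is good.

Give score $1$ to good pairs and $0$ to all others. The definitions are invariant under color permutations, so this is a policy. Consider a run on a $q$-colorable graph with at most $n$ nodes. The label of a node depends only on its component. As long as every component is empty or safe and some node is uncolored, a pair of score $1$ is available. The run selects such a pair, which leaves its component safe. The run thus ends in a proper coloring. ∎

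**Proof of Theorem 1.** With one node colored, $\Pi<n^2$. Apply Lemma 1 with $J=\lceil64q\ln n\rceil$ new colors in turn. Then $\Pi<n^2e^{-J/(32q)}\le1$, so the coloring is complete. This uses at most $2+64q\ln n\le k$ colors. Lemma 2 gives the policy, and the realization result quoted in Section 2 gives the parameters. ∎

### C.2 Boxes and triangle-free graphs

**Proof of Lemma 3.** The other boxes of $\mathcal T$ are disjoint from $B$, so twisting them changes no edge that meets $B$. Hence $\sigma_B$ is an automorphism of $H^{\mathcal T\setminus\{B\}}$. It preserves the initial labels, so it preserves each $\lambda^t$ in that graph. Twisting $B$ only replaces some neighbors of a node by their images under $\sigma_B$. By induction on $t$, the labels $\lambda^t$ agree in the two graphs. ∎

We use the following constructions. A *module* is a node set such that every outside node is adjacent to all of it or to none of it. A box of a module is also a box of the whole graph. For a boxed graph $Y$, let $\mathsf D(Y)$ consist of two disjoint copies of $Y$, with their boxes and with the whole node set as one more box. The lexicographic product $F[Y]$ places a copy of $Y$ at each node of $F$ and completely joins copies at adjacent nodes. It inherits the boxes of the copies.

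**Lemma 4.** *For every power of two $a\ge8$, there is a vertex-transitive, triangle-free, $a$-colorable graph $F_a$ on $64a^4$ nodes whose normalized adjacency matrix has all nontrivial eigenvalues at most $\mu=1/(a-1)$ in absolute value.*

*Proof.* Let $b=4a$, and let $\operatorname{Tr}:\mathbb F_b\to\mathbb F_2$ be the trace. Kopparty's graph is the Cayley graph of $\mathbb F_b^3$ with the $b(b-1)/2$ generators $x\,(y,y^2,y^3)$, where $\operatorname{Tr}x=1$ and $y\ne0$.

The vectors $(y,y^2,y^3)$ for up to three distinct nonzero $y$ are linearly independent. If three generators summed to zero, we would therefore have $x_1+x_2+x_3=0$. This sum has trace $1$, so the graph is triangle-free.

The eigenvalues are indexed by the polynomials $P$ of degree at most three with $P(0)=0$, and equal
$$\sum_{y\ne0}\ \sum_{\operatorname{Tr}x=1}(-1)^{\operatorname{Tr}(xP(y))}=\frac b2\sum_{y\ne0}\big(\mathbf 1[P(y)=0]-\mathbf 1[P(y)=1]\big).$$
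For $P\ne0$ this is at most $3b/2$ in absolute value, which is $3/(b-1)\le\mu$ after normalization.

Let $F_a$ be the tensor product of this graph with $K_a$. It is vertex-transitive and maps homomorphically to both factors. Its normalized eigenvalues are products of those of the factors, and those of $K_a$ are $1$ and $-\mu$. ∎

**Lemma 5.** *Give each node $y$ of $F_a$ a set $C_y$ of $r\ge1$ colors, with disjoint sets at adjacent nodes. Let $T$ be a node set of density $\eta\in(0,\frac12]$, and let $s(x)=\big|\bigcup_{y\in N(x)\setminus T}C_y\big|$. Then*
$$\mathbb E_{x\in T}\,s(x)\ge\rho(a,\eta)\,ar,\qquad\text{where}\quad\rho(a,\eta)=\bigg(\frac{1-\eta-\mu}{1+\mu\sqrt{a/\eta}}\bigg)^{2}.$$

*Proof.* Let $W$ be the normalized adjacency matrix, and take inner products with respect to the uniform measure. For a color $j$, let $S_j=\{y\notin T:j\in C_y\}$ have density $\theta_j$. Then $\sum_j\theta_j\le r$. Since $S_j$ is independent,
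$$0=\langle\mathbf 1_{S_j},W\mathbf 1_{S_j}\rangle\ge\theta_j^2-\mu\theta_j(1-\theta_j),$$
which gives $\theta_j\le1/a$.

Write $f_j=W\mathbf 1_{S_j}=\theta_j+g_j$. The eigenvalue bound gives $\mathbb E\,g_j^2\le\mu^2\theta_j$, so $\mathbb E_T\,g_j^2\le\mu^2\theta_j/\eta$. By the triangle inequality,
$$\Big(\sum_j\mathbb E_Tf_j^2\Big)^{1/2}\le\sqrt{r/a}+\mu\sqrt{r/\eta}.$$
Moreover, $\sum_jf_j=r(1-W\mathbf 1_T)$ and $\mathbb E_TW\mathbf 1_T\le\eta+\mu$, so $\sum_j\mathbb E_Tf_j\ge r(1-\eta-\mu)$. Finally, $s(x)$ counts the colors $j$ with $f_j(x)>0$. Cauchy–Schwarz yields
$$\Big(\sum_j\mathbb E_Tf_j\Big)^2\le\mathbb E_T\,s\cdot\sum_j\mathbb E_Tf_j^2,$$
and the claim follows. ∎

**Proof of Proposition 1.** Let $a\ge8$ be a power of two. Starting from a single node, apply $Y\mapsto F_a[\mathsf D(Y)]$ a total of $a$ times. The result has $n=(128a^4)^a$ nodes. Choose one outermost box uniformly at random as the *exit*, and twist the others. Inside the exit, twist all outermost boxes of sheet 1, and repeat the procedure in sheet 0. By vertex-transitivity, all outcomes are isomorphic to one graph $G$.

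Let $\chi_t$ be the chromatic number of the construction with $t$ levels. The boxes adjacent to the exit are bipartite and pairwise nonadjacent, so two colors suffice for them. What remains consists of the other twisted boxes, sheet 1 and sheet 0, with no edges between these three parts. Thus $\chi_t\le2+\max(2a,\chi_{t-1})$, and $\chi(G)\le4a$.

Fix the decoder's random bits and the exits above some level. Consider the run in which all boxes of this level are twisted. Let $C_y$ consist of the first color used in box $y$, and let $T$ be the half of the boxes whose first touch comes last. By Lemma 3, the real run agrees with this one until the exit is touched. Since $\rho(a,\frac12)\ge\frac1{20}$, Lemma 5 shows that the boxes adjacent to the exit then carry at least $a/40$ colors in expectation.

Deeper levels lie inside the exit and cannot reuse these colors. The expected total is therefore at least $a^2/40\ge\chi(G)\,a/160$, and $a=\Theta(\log n/\log\log n)$. Some choice of exits attains this expectation. ∎

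### C.3 Proof of Theorem 2

Let $a_i=8^i$ and $\rho_i=\rho(a_i,2^{-i})$ for $i\ge1$. Then $\rho_i>0$ and $\rho_i=1-O(2^{-i})$. Define operators on boxed graphs by
$$\Phi_0(Y)=K_2[\mathsf D(Y)],\qquad\Psi_i(Y)=F_{a_i}[\Phi_{i-1}(Y)],\qquad\Phi_i(Y)=\Psi_i(\Psi_i(Y)).$$
Each of these graphs is partitioned into copies of $\mathsf D(Y)$, which we call its *slots*.

Say that an operator $\Phi$ has an *$(L,h)$-strategy* if the following holds whenever some $\Phi(Y)$ occurs as a module outside all twisted boxes. Against any sequence of selections that properly colors the module, the adversary can play so that:

1. At the first touch of some slot, it declares that slot the *exit*. The exit is not inside a twisted box, and at least $L$ colors already appear on its neighbors within the module.
2. All decisions about the exit and the boxes inside it are left free.
3. The final module is $h$-colorable if the graph inside the exit is replaced by a bipartite graph.

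We show that $\Phi_i$ has an $(L_i,h_i)$-strategy, where
$$L_0=1,\quad h_0=4,\qquad L_i=2\lceil\rho_ia_iL_{i-1}\rceil,\quad h_i=(a_i+2)h_{i-1}.$$
For $\Phi_0$, twist the slot that is touched first, and declare the other one the exit.

*The strategy for $\Psi_i$.* Play the strategy for $\Phi_{i-1}$ in the copy at every node of $F_{a_i}$. Whenever a copy declares its exit, count the colors on the neighbors of that slot within $\Psi_i(Y)$. The first time the count is at least $L_i/2$, declare the slot the exit of $\Psi_i(Y)$. Twist the exits of all other copies.

Suppose that the count never reaches $L_i/2$. Order the nodes of $F_{a_i}$ by the times at which their copies declare exits, and let $T$ be the last $2^{-i}$ fraction. Let $C_y$ be a set of $L_{i-1}$ colors present in copy $y$ when it declares its exit. These sets are disjoint at adjacent nodes. By Lemma 5, some $x\in T$ has $s(x)\ge L_i/2$. All these colors appear on neighbors of the exit of copy $x$ when it is declared, a contradiction. Hence $\Psi_i$ has an $(L_i/2,\,a_ih_{i-1})$-strategy.

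*The strategy for $\Phi_i$.* Play the strategy for the outer $\Psi_i$, and leave its exit $E$ untwisted. The two sheets of $E$ are modules of the form $\Psi_i(Y)$. Play the strategy in both, twist the exit of sheet 1, and declare the exit of sheet 0. This slot sees $L_i/2$ colors within sheet 0, and $L_i/2$ colors on the neighbors of $E$. The two sets of colors are disjoint, since the neighbors of $E$ are adjacent to all of $E$. This gives property 1, and property 2 is immediate.

For property 3, let $E$ lie in the copy at $x\in V(F_{a_i})$. Every neighbor of $E$ lies in the rest of that copy or in a copy at a neighbor of $x$. Since $N(x)$ is independent, $2h_{i-1}$ colors suffice for the rest of copy $x$ together with these neighboring copies. The remaining nodes form three mutually nonadjacent parts: the other copies, sheet 0 and sheet 1. Each part is $a_ih_{i-1}$-colorable once the new exit is made bipartite. In total, $h_i$ colors suffice.

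*The graphs $G_i$.* Let $G_i$ be the outcome on $\Phi_i(K_1)$, with the exit twisted. Since $K_2$ and all $F_a$ are vertex-transitive, induction shows that the final module, with its exit marked and the edges inside the exit ignored, has an isomorphism type independent of the play. Thus $G_i$ does not depend on the decoder, up to isomorphism.

Its size satisfies $n_0=4$ and $n_i=(64a_i^4n_{i-1})^2$, so
$$2\le2^{-i}\log_2n_i=2+\sum_{j=1}^i2^{1-j}(6+12j)\le62 .$$
The decoder uses at least $L_i$ colors, while $\chi(G_i)\le h_i$. Moreover,
$$\frac{L_i}{h_i}\ge\frac{2^i}4\prod_{j=1}^\infty\frac{\rho_ja_j}{a_j+2}.$$
The factors lie in $(0,1]$ and are $1-O(2^{-j})$, so the product is a positive constant. This proves the first statement.

*The value of $k^*(n,q)$.* For large $n$, take the largest $i$ with $n_i\le\sqrt n$. Then $2^i=\Theta(\log n)$, and $h_i=2^{O(i^2)}\le q$ for a suitable constant $C$. Put $t=\lfloor q/h_i\rfloor$ and play the strategy in each copy of $K_t[\Phi_i(K_1)]$, twisting the exits. The final graph is $q$-colorable and has at most $n$ nodes. The decoder uses at least
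$$tL_i\ge\frac{q\,L_i}{2h_i}=\Omega(q\log n)$$
colors. Theorem 1 gives the matching upper bound. ∎

### C.4 Proof of Theorem 3

*Construction.* We define boxed graphs $H_0,\dots,H_k$ in which every node has a *type*, and matched nodes of a box have equal types. Let $H_0$ be one node, with $m_0=1$ type. The types of $H_j$ are the $m_j=w_j^2$ points of a $w_j\times w_j$ grid, where $w_j=50k\,m_{j-1}$.

Call a set of $m_{j-1}$ grid points *sparse* if their pairwise distances are at least $4$. For each sparse set $T$, the graph $H_j$ contains a box $\mathsf D(H_{j-1})$, whose types are renamed by a fixed bijection onto $T$. Add one further node of each type, and join all pairs of nodes whose types are adjacent in the grid. The new edges depend only on types, so all boxes remain boxes.

*The adversary.* The adversary maintains a current copy of $H_j$, which is untouched when it becomes current. It also maintains a set $C$ of $k-j$ colors that appear in the neighborhood of every node of that copy. Initially $j=k$. It twists each outermost box of the current copy at its first touch.

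Call a grid point *used* once a node of that type in the current copy is colored, and wait until exactly half of the points are used. Call a row or column mixed if it has both used and unused points. If one row is fully used and another is fully unused, all columns are mixed. Otherwise, at least half of the rows are mixed. In both cases, at least $w_j/2$ unused points have a used neighbor.

If more than $k$ colors have appeared, the adversary stops descending and keeps twisting. Otherwise, there is one color $z$ that occurs at a grid neighbor of at least $w_j/(2k)=25m_{j-1}$ unused points. Since the coloring is proper, $z\notin C$. A grid ball of radius $3$ has at most $25$ points, so these unused points contain a sparse set $T$.

The box of $T$ is untouched, and all its nodes see $C\cup\{z\}$. The adversary leaves it untwisted and makes its sheet 0 current. It twists, at first touch, all other outermost boxes of the old copy and all outermost boxes of sheet 1. If $j$ reaches $0$, an uncolored node sees $k$ colors. In every case the decoder uses more than $k$ colors.

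*The final graph is $6$-colorable.* Any assignment of colors from $\{1,2,3\}$ to a sparse set extends to a proper $3$-coloring of the grid. Indeed, start from a proper coloring with $\{1,2\}$, give each point of the set its prescribed color, and recolor its neighbors with $3$ if they conflict with it. The distance condition keeps these changes from interfering.

Start from a proper $3$-coloring of the types of the last current copy, and extend it level by level to the types of $H_k$. The resulting coloring $\psi$ of the nodes is proper on all edges added in a current copy or in its sibling sheet. Every other edge lies in a twisted box and joins its two sheets. Give each node the pair consisting of $\psi$ and its sheet in its twisted box, using sheet $0$ for nodes in no twisted box. This is a proper $6$-coloring. ∎

### C.5 Proof of Theorem 4

*Construction.* Let $H_0=K_1$. Given $Y=H_j$, the graph $H_{j+1}$ consists of a hub node $e$ and two identical *wings*. Each wing has six parts,
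$$A=Y,\quad B=Y,\quad O=K_2[Y],\quad P=\mathsf D(K_3[Y]),\quad Q=\mathsf D(K_3[Y]),\quad R=\mathsf D(Y).$$
The hub is joined to $A$, $B$ and $O$. Both $O$ and $P$ are completely joined to $A$ and to $B$. Finally, consecutive parts in the sequence $A,Q,R,B$ are completely joined. Each wing has $18$ copies of $Y$, so the sizes satisfy $n_{j+1}=36n_j+1$, and $n_j<2\cdot36^j$.

*The adversary.* Let $L_j=(9/2)^j$. When $P\cup Q\cup R$ is first touched in a wing, let $\alpha$ and $\beta$ be the sets of colors then present on $A$ and $B$.

- **Case 1:** If $|\alpha\cup\beta|\ge\frac32L_j$, the adversary leaves $P$ untwisted and twists $Q$ and $R$.
- **Case 2:** Otherwise, it twists $P$ and leaves $Q$ and $R$ untwisted.

It plays recursively in every copy of $Y$ outside the twisted boxes. All these copies are modules of the final graph.

*The chromatic number.* Suppose that each such copy of $H_j$ ends up $s_j$-colorable. Take four disjoint palettes $U_1,\dots,U_4$ of size $s_j$, and assign them in each wing as follows.

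| | $A$ | $B$ | $O$ | $P$ | $Q$ | $R$ |
|---|---|---|---|---|---|---|
| Case 1 | $U_1$ | $U_1$ | $U_2,U_3$ | $U_2,U_3,U_4$ | twisted | twisted |
| Case 2 | $U_1$ | $U_2$ | $U_3,U_4$ | twisted | $U_2,U_3,U_4$ | $U_1$ |

Five more colors suffice for the hub and the twisted parts. We may thus take $s_0=1$ and $s_{j+1}=4s_j+5$, which gives $s_j<3\cdot4^j$.

*The colors used.* We show by induction that every copy of $H_j$ outside the twisted boxes receives at least $L_j$ colors. This is clear for $j=0$. Consider a copy of $H_{j+1}$. As it is a module, all its nodes see the same outside colors, and those colors do not occur inside it. Hence any node selected in the module maximizes, among its uncolored nodes, the saturation counted within the module. We count saturation in this way from now on.

At least one wing is untouched when $e$ is colored. Indeed, suppose that the first selected node lies in wing 1. Wing 1 together with $e$ is connected, so it contains an uncolored node of positive saturation for as long as $e$ is uncolored. During that time all nodes of wing 2 have saturation zero, and none is selected.

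In such a wing, consider the first selected node of $P\cup Q\cup R$. Its saturation is at most $|\alpha\cup\beta|$. Every node of $O$ sees $\alpha\cup\beta$ and the different color of $e$. So $O$ is already completely colored, and by induction it carries at least $2L_j$ colors.

In Case 1, a sheet of $P$ receives at least $3L_j$ colors, all outside $\alpha\cup\beta$. The total is at least $\frac92L_j$.

In Case 2, every node of $A\cup B$ has saturation at least $2L_j>|\alpha\cup\beta|$, so $A$ and $B$ are also completely colored. Thus $|\alpha|,|\beta|\ge L_j$, and $|\alpha\cap\beta|>\frac12L_j$. The joined parts $Q$ and $R$ together receive at least $4L_j$ colors. None of them lies in $\alpha\cap\beta$, since $Q$ is joined to $A$ and $R$ to $B$. The total is again at least $\frac92L_j$, which completes the induction.

Finally, $(9/8)^{31}>36$. The ratio between the number of colors used and the chromatic number is therefore at least
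$$\frac{L_j}{s_j}\ge\frac13\Big(\frac98\Big)^j\ge\frac13\Big(\frac{n_j}2\Big)^{1/31}\ge\frac14\,n_j^{1/31}.\qquad∎$$
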